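# The exact rate of the half-region sample median for a class of rough Gaussian curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The half-region median of a sample of curves is the observed curve of largest half-region depth. Its exact rate of convergence in the supremum norm is obtained for curves made of a continuous center plus stationary Gaussian noise. The covariance $\gamma$ is assumed to be a mixture of decaying exponentials, with $\gamma(0)-\gamma(t)$ of order $t^\mu$ and $0<\mu\le1$. This includes the Ornstein–Uhlenbeck process and the rougher powered exponential kernels. With probability tending to one, the distance from the deepest of $n$ curves to the center is of order
$$(\log n)^{-\mu/2}(\log\log n)^{\mu/(2+\mu)}.$$
The closest observed curve is at a distance of order $(\log n)^{-\mu/2}$, and a simple selection rule attains that order. In these models, therefore, the deepest curve is not rate optimal even among estimators that select an observed curve. In fact, $n^{1-o(1)}$ of the curves are closer to the center than the deepest one.

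*Keywords:* Functional data; Half-region depth; Functional median; Small ball probabilities; Total positivity

## 1. Introduction

A common use of a functional depth is to choose one observed curve to represent a sample. López-Pintado and Romo (2011) introduced the half-region depth and defined the sample median as the observation that maximizes it. Their consistency theorem for medians concerns a different estimator, the maximizer over an equicontinuous set, and gives no rate. Kuelbs and Zinn (2015) found a gap in the proof of the uniform convergence behind that theorem. They proved uniform consistency for smoothed processes, and $\sqrt n$ asymptotics for the depth over compact classes under an entropy condition. Degeneracy and consistency were also studied by Chakraborty and Chaudhuri (2014) and Gijbels and Nagy (2015). We know of no earlier rate for the deepest observed curve itself. The available lower bound is the classical one: no observation can approach the center faster than small ball probabilities allow (see Li and Shao, 2001; Ferraty and Vieu, 2006).

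We show that the half-region median does not attain this bound, and we determine its exact order. The result holds for stationary Gaussian noise whose covariance is a mixture of exponentials with a roughness index $\mu\in(0,1]$. It covers the basic simulation model of López-Pintado and Romo (2011), whose covariance is $e^{-|t-s|}$. In that model the uniform error of the deepest curve is of order $(\log\log n)^{1/3}/\sqrt{\log n}$, whereas that of the best curve in the sample is of order $1/\sqrt{\log n}$.

The main step is a lower bound, at every scale, for the curvature of the logarithm of the probability of a half-region. Several of the tools have a history. Molchan (1999) obtained persistence exponents from the location of an extremum, and Cameron–Martin shifts are standard in such problems (Aurzada and Dereich, 2013). Mallein and Miłoś (2018) used log-concavity and positive association for a process above a barrier. The sign pattern that we use for inverse covariance matrices is the one known for Green functions (Eisenbaum and Kaspi, 2006). The passage from uniform convexity to concentration follows an idea of Gromov and Milman (1987) and Bobkov and Ledoux (2000).

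Section 2 states the result and collects the Gaussian tools. Section 3 estimates the probability that a curve almost touches a level. The curvature bound is proved on finite grids in Section 4 and carried over to functions in Section 5. Section 6 deduces the rate, and Section 7 concludes.

## 2. The half-region median

Let $I=[0,1]$, and let $\|\cdot\|$ be the supremum norm on $C(I)$. Let $X,X_1,\dots,X_n$ be independent random curves with a common law $P$. Inequalities between functions are pointwise. The half-region depth and its sample version are
$$S_H(x)=\min\{P(X\le x),P(X\ge x)\},$$
$$S_{n,H}(x)=\frac1n\min\big\{\#\{i:X_i\le x\},\ \#\{i:X_i\ge x\}\big\}.$$

**Definition 1.** A half-region sample median $\hat\tau_n$ is a maximizer of $S_{n,H}$ over $\{X_1,\dots,X_n\}$. Ties may be broken in any way.

The following condition is assumed throughout.

**(A)** The process $X$ is Gaussian, with mean $f\in C(I)$ and covariance $\gamma(|t-s|)$, where
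$$\gamma(t)=\int_{(0,\infty)}e^{-at}\rho(da)$$
for a finite measure $\rho$. For some $0<\mu\le1$, the ratio $(\gamma(0)-\gamma(t))/t^\mu$ is bounded away from zero and infinity on $(0,1]$.

By Bernstein's theorem, (A) holds for the kernels $k\exp(-b|t-s|^\mu)$ with $k,b>0$ and $\mu\le1$. López-Pintado and Romo (2011) take $\mu=1$ in their model M0 and $\mu\in\{0.1,0.2,0.3\}$ for their irregular curves. Under (A), $f$ is the only maximizer of $S_H$ (Proposition 7).

**Theorem 1.** *Assume* (A), *and let $\varepsilon_n=(\log n)^{-\mu/2}$. There are constants $0<c<C$, depending only on $\gamma$, such that the following hold with probability tending to one.*

*(i) The deepest curve satisfies*
$$c\,\varepsilon_n(\log\log n)^{\mu/(2+\mu)}\le\|\hat\tau_n-f\|\le C\varepsilon_n(\log\log n)^{\mu/(2+\mu)}.$$

*(ii) If $\tilde\tau_n$ is an observed curve nearest to the sample mean in the supremum norm, then*
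$$c\,\varepsilon_n\le\min_i\|X_i-f\|\le\|\tilde\tau_n-f\|\le C\varepsilon_n .$$

*(iii) The number $N_n$ of observed curves that are strictly closer to $f$ than $\hat\tau_n$ satisfies*
$$n\exp\Big(-\frac{C\log n}{(\log\log n)^{2/(2+\mu)}}\Big)\le N_n\le n\exp\Big(-\frac{c\log n}{(\log\log n)^{2/(2+\mu)}}\Big).$$

The proof is completed in Section 6.

Both depths are invariant when all curves are translated and rescaled, so we take $f=0$ and $\gamma(0)=1$. We extend $X$ to a stationary process on $[-1,2]$. Depths and the norm $\|\cdot\|$ still refer to $I$. Put
$$\alpha=\mu/2,\qquad \beta=1+1/\alpha\ge3 .$$
To a height $h$ we always associate the width $\ell=h^{1/\alpha}$, so that $h\ell=h^\beta$. Positive constants $c,C$ may change from line to line and depend only on $\gamma$, unless a subscript indicates otherwise.

Let $\mathcal H$ be the Cameron–Martin space of $X$. For $g\in\mathcal H$, let $\langle g,X\rangle$ be the centered Gaussian variable, linear in $X$, whose covariance with $X(t)$ is $g(t)$. For a Borel set $E$ of paths, the Cameron–Martin formula reads
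$$P(E-g)=e^{-|g|_{\mathcal H}^2/2}\,\mathbb E\big[e^{\langle g,X\rangle};E\big].\tag{1}$$
The Cauchy–Schwarz and Hölder inequalities then give
$$P(E+g)P(E-g)\ge e^{-|g|_{\mathcal H}^2}P(E)^2,\tag{2}$$
$$P(E+g)\le P(E)^{1-\eta}e^{|g|_{\mathcal H}^2/(2\eta)},\qquad 0<\eta<1.\tag{3}$$
If $E=-E$, the two factors on the left of (2) are equal.

We also use the following known facts. For (G1) and (G4), see Bogachev (1998).

- **(G1)** If $\theta A+(1-\theta)B\subset E$ with $0<\theta<1$, then $P(E)\ge P(A)^\theta P(B)^{1-\theta}$. In particular, translating a symmetric convex set cannot increase its probability.
- **(G2)** If $E$ is closed and convex, then $z\mapsto\Phi^{-1}(P(E+z))$ is concave, where $\Phi$ is the standard normal distribution function (Ehrhard, 1983).
- **(G3)** If $A$ and $B$ are closed, symmetric and convex, then $P(A\cap B)\ge P(A)P(B)$ (Royen, 2014).
- **(G4)** If $F$ is measurable and $|F(x+g)-F(x)|\le L|g|_{\mathcal H}$ for all $x$ and $g$, then $P(F\le\mathbb EF-y)\le e^{-y^2/(2L^2)}$ for $y>0$.
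- **(G5)** $P(\|X\|\le h)\ge\exp(-Ch^{-1/\alpha})$ for $0<h\le1$. This follows from Talagrand's entropy bound (Li and Shao, 2001, Theorem 3.5) and (G3).
- **(G6)** Let $p\alpha>1$. Suppose that $\mathbb E[|X(s)-X(s')|^p;E]\le K|s-s'|^{p\alpha}$ on an interval of length $L$. Then the oscillation $\omega$ of $X$ on that interval satisfies $\mathbb E[\omega^p;E]\le C_pKL^{p\alpha}$. This is Kolmogorov's chaining bound. In particular, $\mathbb E\omega\le CL^\alpha$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$. Write $\chi_{t,w}(s)=\chi((s-t)/w)$.

**Proposition 1.** *(i) $|\gamma(|s-t|)-\gamma(|s'-t|)|\le C|s-s'|^\mu$ for all $s,s',t$.*

*(ii) $|\chi_{t,w}|_{\mathcal H}\le Cw^{-\alpha}$ for $0<w\le4$. In particular, constant functions belong to $\mathcal H$.*

*(iii) For every finite set $T$, the inverse $\Theta$ of the covariance matrix of $(X(t))_{t\in T}$ has nonpositive off-diagonal entries and nonnegative row sums.*

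**Proof.** Since $\gamma$ is convex and decreasing, the difference in (i) is at most $1-\gamma(|s-s'|)$. This proves (i).

The spectral density is
$$\hat\gamma(\xi)=\int\frac{2a}{a^2+\xi^2}\,\rho(da).$$
It is positive and decreasing in $|\xi|$. With $m(y)=\int_{(0,y]}a\,\rho(da)$, we have $\hat\gamma(\xi)\ge m(|\xi|)/\xi^2$. For $t\le1$ and $K\ge1$,
$$ct^\mu\le1-\gamma(t)\le t\,m(K/t)+\rho((K/t,\infty))\le t\,m(K/t)+2(1-\gamma(t/K)).$$
Taking $K$ large gives $m(y)\ge cy^{1-\mu}$ for large $y$. Hence $1/\hat\gamma(\xi)\le C(1+|\xi|^{1+\mu})$. On the whole line, the squared Cameron–Martin norm is
$$\mathcal E(g)=\frac1{2\pi}\int\frac{|\hat g(\xi)|^2}{\hat\gamma(\xi)}\,d\xi .$$
Thus $\mathcal E(\chi_{t,w})\le C(w+w^{-\mu})$, and (ii) follows by restriction to $[-1,2]$.

For (iii), the covariance matrix is invertible because $\hat\gamma>0$. We may assume that $\hat\gamma$ is bounded, by replacing $\gamma(t)$ with $e^{-\epsilon t}\gamma(t)$ and letting $\epsilon\downarrow0$ at the end. The Cameron–Martin space on the line then consists of the continuous $g\in L^2$ with $\mathcal E(g)<\infty$.

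The density $\hat\gamma$ is a Stieltjes function of $\xi^2$. Its reciprocal is therefore a Bernstein function of $\xi^2$ (Schilling et al., 2012, Theorem 7.3):
$$1/\hat\gamma(\xi)=a_0+a_1\xi^2+\int_0^\infty(1-e^{-u\xi^2})\,\nu(du),$$
with $a_0,a_1\ge0$ and a positive measure $\nu$. By Plancherel's identity,
$$\mathcal E(g)=a_0\int g^2+a_1\int (g')^2+\frac12\iint(g(s)-g(t))^2j(s-t)\,ds\,dt,$$
where $j\ge0$ is a mixture of Gaussian kernels. So $\mathcal E$ does not increase when $g$ is replaced by $|g|$ or by $\min(g,1)$. The same is true of the form
$$x^\top\Theta x=\min\{\mathcal E(g):g=x\text{ on }T\}.$$
Let $e_t$ denote the coordinate vectors. Comparing $e_s-e_t$ with its absolute value gives $\Theta_{st}\le0$. Comparing $\mathbf 1+\epsilon e_t$ with $\mathbf 1$ gives $(\Theta\mathbf 1)_t\ge0$. □

Since $1\in\mathcal H$, we can write
$$X(t)=\sigma Z+Y(t),\tag{4}$$
where $\sigma>0$ and $Z$ is a standard normal variable independent of the process $Y$. In particular, $P(X\ge x)>0$ for every continuous $x$.

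## 3. Curves that almost touch a level

For a compact set $T\subset[-1,2]$, a point $t\in T$ and $h>0$, define
$$E_{T,t}(h)=\{X\ge-h\text{ on }T,\ X(t)\le h\},\qquad q_{T,t}(h)=P(E_{T,t}(h)).$$
If $|g|\le h'$ everywhere, then $E_{T,t}(h)-g\subset E_{T,t}(h+h')$.

Apply (1) to
$$g=\pm\frac{\gamma(|\cdot-s|)-\gamma(|\cdot-s'|)}{|s-s'|^\alpha}.$$
We have $|g|_{\mathcal H}\le C$, and $|g|\le C|s-s'|^\alpha$ by Proposition 1(i). Therefore
$$\mathbb E\Big[\exp\frac{|X(s)-X(s')|}{|s-s'|^\alpha};\,E_{T,t}(h)\Big]\le Cq_{T,t}(Ch)\qquad\text{if }0<|s-s'|^\alpha\le h.\tag{5}$$

The next estimate has to be exact up to constants, because a factor $\log(1/h)$ here would become a factor $\log\log n$ in Theorem 1.

**Proposition 2.** *Let $J$ be $[-1/4,1/4]$ or $[-1,1]$, and let*
$$F_J(h)=\Big\{X\ge-h\text{ on }J,\ \min_{[-\ell,\ell]}X\le h\Big\}.$$
*Then, for $0<h\le1$,*
$$ch^\beta\le q_{J,0}(h)\le P(F_J(h))\le Ch^\beta .$$

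**Proof.** Write $E(h)=E_{J,0}(h)$ and $q(h)=q_{J,0}(h)$.

*Upper bound for $q$.* Let $g=3h(1-\chi_{0,\ell})$, so that $|g|_{\mathcal H}\le C$. A path in $E(h)+g$ is at least $-h$ on $J$, at most $h$ at zero, and at least $2h$ on $J\setminus(-\ell,\ell)$.

Translate this event in time by the points $j\ell\in[0,1/4]$. There are at least $1/(4\ell)$ translates. They are disjoint and equally likely, and each implies $|\min_{[0,1/4]}X|\le h$. By (4), the latter event has probability at most $Ch$. Hence $P(E(h)+g)\le Ch^\beta$.

Since $E(h)-g\subset E(4h)$, inequality (2) gives $q(h)^2\le Ch^\beta q(4h)$. Thus $R(h)=q(h)/h^\beta$ satisfies $R(h)^2\le CR(4h)$ for $h\le1$, and $R(h)\le1$ for $h\ge1$. By induction, $R\le\max(C,1)$. So $q(h)\le Ch^\beta$ for all $h>0$.

*Comparison of $F_J$ with $E$.* Let $\omega$ be the oscillation of $X$ on $[-\ell,\ell]$, and let $p=\beta+1$. By (5), (G6) and the bound just proved,
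$$\mathbb E[\omega^p;E(2^{k+1}h)]\le Ch^p(2^kh)^\beta,\qquad k\ge1 .$$
On $F_J(h)$, the inequality $X(0)>2^kh$ forces $\omega\ge2^{k-1}h$. Splitting according to the size of $X(0)$ and using Markov's inequality, we get, for every $m\ge1$,
$$P(F_J(h))\le q(2^mh)+C\sum_{k\ge m}2^{-kp}(2^kh)^\beta\le q(2^mh)+C2^{-m}h^\beta .\tag{6}$$
Taking $m=1$ gives the upper bound for $P(F_J(h))$.

*Lower bound.* With positive probability, the minimum of $X$ over $[-1,2]$ is attained in $I$. To see this, shift the event $\{\sup|X|\le K\}$ by $-3K\chi_{1/2,1/2}$. The location of the minimum depends only on $Y$ in (4). Conditioning on $Y$ therefore gives
$$P\Big(X\ge-h\text{ on }[-1,2],\ \min_IX\le h\Big)\ge ch .$$
This event is covered by at most $2/\ell$ time translates of $F_J(h)$. Hence $P(F_J(h))\ge ch^\beta$. For a sufficiently large fixed $m$, (6) yields $q(2^mh)\ge ch^\beta$. Replacing $h$ with $2^{-m}h$ finishes the proof. □

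## 4. Finite-dimensional version

In this section $T\subset I$ is finite and $X$ is restricted to $T$. We write $E_t(h)$ and $q_t(h)$ for $E_{T,t}(h)$ and $q_{T,t}(h)$. No constant depends on $T$.

By Proposition 1(iii), the density $p$ of $X$ is totally positive of order two:
$$p(x)p(y)\le p(x\wedge y)p(x\vee y).$$
We use two facts from Karlin and Rinott (1980). First, this property is preserved by restriction to a box, that is, a product of intervals, and by taking marginals. Second, if two densities satisfy
$$p_1(x)p_2(y)\le p_1(x\wedge y)p_2(x\vee y)\quad\text{for all }x,y,\tag{7}$$
then $p_1$ is stochastically smaller than $p_2$. In particular, the law of $X$ conditioned on a box increases stochastically with each endpoint of the box. This extends to one-point intervals by taking limits.

**Proposition 3.** *Let $t\in T$, $0<h\le1$ and $K\ge1$.*

*(i) $q_t(h)\ge ch^\beta$ and $q_t(Kh)\le C_Kq_t(h)$.*

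*(ii) If $|g|_{\mathcal H}\le K$ and $|g|\le Kh$, then $P(E_t(h)+g)\ge c_Kq_t(h)$.*

*(iii) If $s\in T$ and $|s-t|\le5\ell$, then $q_s(h)\ge cq_t(h)$, and*
$$P(E_t(4h),\,X(s)>Lh)\le Ce^{-L/4}q_t(h)\quad\text{for all }L>0 .$$

**Proof.** Since $T\subset[t-1,t+1]$, the first bound in (i) follows from Proposition 2. For the second, consider
$$E'_T=E_{T,t}(h)-(K-1)h=E_{T,t}(Kh)\cap\{X(t)\le(2-K)h\}.$$
Apply (3) in both directions, with the constant shift $(K-1)h$ and $\eta=h/2$. The factor $q_{T,t}(h)^{-h}\le(ch^\beta)^{-h}$ is bounded, so
$$c_Kq_{T,t}(h)\le P(E'_T)\le C_Kq_{T,t}(h).$$
The same holds when $T$ is replaced by $[t-1,t+1]$.

Adding a point to $T$ raises one endpoint of the box $E_{T,t}(Kh)$ from $-\infty$ to $-Kh$. It therefore cannot increase $P(E'_T\mid E_{T,t}(Kh))$. Let $T$ increase to a dense subset of $[t-1,t+1]$. By Proposition 2,
$$\frac{q_t(h)}{q_t(Kh)}\ge c_K\frac{q_{[-1,1],0}(h)}{q_{[-1,1],0}(Kh)}\ge c_K .$$

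Part (ii) follows from (2), part (i) and the inclusion $E_t(h)-g\subset E_t((K+1)h)$.

In (iii) we have $|s-t|^\alpha\le4h$. The tail bound follows from (5), part (i) and Markov's inequality. For a large fixed $L$, it implies
$$q_s(Lh)\ge P(E_t(h),\,X(s)\le Lh)\ge q_t(h)/2 .$$
Part (i) then gives $q_s(h)\ge cq_t(h)$. □

For $z\in\mathbb R^T$, let
$$G(z)=P(X\ge z),\qquad \varphi(z)=\log\frac{G(0)}{G(z)} .$$
The function $\varphi$ is smooth and increasing, and it is convex by (G1). Denote its gradient at $z$ by $\lambda=(\lambda_t)$ and its Hessian by $Q=(Q_{st})$. For nonempty $U\subset T$, put $\lambda(U)=\sum_{s\in U}\lambda_s$. Let $\pi_U$ be the probability measure on $U$ proportional to $\lambda$.

**Proposition 4.** *At every $z$, the matrix $Q$ has nonpositive off-diagonal entries and nonnegative row sums. Thus all coefficients are nonnegative in the identity*
$$v^\top Qv'=\frac12\sum_{s\ne t}(-Q_{st})(v_s-v_t)(v'_s-v'_t)+\sum_t(Q\mathbf 1)_t\,v_tv'_t .\tag{8}$$

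**Proof.** Let $P_z$ be the law of $X$ given $X\ge z$, with one- and two-dimensional marginal densities $p_t$ and $p_{st}$. Differentiation gives
$$\lambda_t=p_t(z_t),\qquad -Q_{st}=p_{st}(z_s,z_t)-\lambda_s\lambda_t\quad(s\ne t).$$
For $a\ge z_s$ and $b\ge z_t$, total positivity gives
$$p_{st}(z_s,z_t)\,p_{st}(a,b)\ge p_{st}(z_s,b)\,p_{st}(a,z_t).$$
Integrating over $a,b\le M$, we obtain
$$\begin{aligned}&p_{st}(z_s,z_t)\,P_z(X(s)\le M,\,X(t)\le M)\\&\qquad\ge\lambda_s\lambda_t\,P_z(X(t)\le M\mid X(s)=z_s)\,P_z(X(s)\le M\mid X(t)=z_t).\end{aligned}\tag{9}$$
With $M=\infty$, this says $Q_{st}\le0$.

Under $P_{z+a\mathbf 1}$, the vector $W=X-z-a\mathbf 1$ has a density on the positive orthant proportional to
$$\exp\big\{-\tfrac12(w+z)^\top\Theta(w+z)-a\,w^\top\Theta\mathbf 1\big\}.$$
Since $\Theta\mathbf 1\ge0$, criterion (7) shows that $W$ decreases stochastically in $a$. Hence
$$\lambda_t(z+a\mathbf 1)=\lim_{\epsilon\downarrow0}\epsilon^{-1}P_{z+a\mathbf 1}(W_t\le\epsilon)$$
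is nondecreasing in $a$. Its derivative at $a=0$ is $(Q\mathbf 1)_t$. □

We now bound the coefficients in (8) from below. Given $z$, define
$$U_t(h)=\{s\in T:|s-t|\le\ell,\ z_s>z_t-h/8\}.$$
This set contains $t$.

**Proposition 5.** *There is a constant $h_0\in(0,1/4]$ for which the following statements hold.*

*(i) If $\|z\|\le2h\le2$, then $\lambda(U_t(h))\ge cq_t(h)/h$ for every $t\in T$, and $c\le\lambda(T)\le C$.*

*(ii) Let $\|z\|\le2h\le2h_0$. Let $U\supset U_t(h)$ and $U'\supset U_{t'}(h)$ be subsets of $T$ whose union has diameter at most $5\ell$. Then*
$$-Q_{ss'}\ge ch^{\beta-2}\,\pi_U(s)\,\pi_{U'}(s')\qquad\text{for }s\in U,\ s'\in U',\ s\ne s'.$$

**Proof.** (i) Put $a=z_t-h/8$. Let $v_s=z_s-a$ on $U_t(h)$ and $v_s=0$ elsewhere, so that $0\le v\le5h$. By convexity,
$$5h\,\lambda(U_t(h))\ge\lambda^\top v\ge\varphi(z)-\varphi(z-v)\ge G(z-v)-G(z).$$
Let $h'=h/24$ and $g=h'+2h+(a-2h)\chi_{t,\ell}$. On the event $E_t(h')+g$ we have

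- $X(s)\ge a$ for all $s\in T$;
- $X(s)\ge2h$ if $|s-t|>\ell$;
- $X(t)\le a+2h'<z_t$.

On this event $X\ge z-v$ holds and $X\ge z$ fails. Its probability is at least $cq_t(h)$, by Proposition 3(i) and (ii). This proves the first bound.

Taking $h=1$ gives $\lambda(T)\ge c$. By convexity,
$$\lambda(T)\le\varphi(z+\mathbf 1)-\varphi(z)\le-\log P(X\ge3\text{ on }I).$$

(ii) The law $P_z(\cdot\mid X(s)=z_s)$ is stochastically smaller than the law of $X$ conditioned on the box
$$E_s(h)+3h=\{X\ge2h,\ X(s)\le4h\}.$$
This box lies in $E_s(4h)$ and has probability at least $cq_s(h)$. By Proposition 3(iii), there is a constant $L\ge2$ such that
$$P_z(X(s')\le Lh\mid X(s)=z_s)\ge1/2.$$
The same holds with $s$ and $s'$ exchanged. Moreover,
$$P_z(X(s)\le Lh)\le q_s(Lh)/G(z)\le Cq_s(h).$$
Using (9) with $M=Lh$, we find
$$-Q_{ss'}\ge\lambda_s\lambda_{s'}\big(c/q_s(h)-1\big).$$
Since $q_s(h)\le P(|X(s)|\le h)\le h$, the term $-1$ can be absorbed if $h_0$ is small. By part (i) and Proposition 3,
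$$\frac{-Q_{ss'}}{\pi_U(s)\pi_{U'}(s')}\ge c\,\frac{\lambda(U)\lambda(U')}{q_s(h)}\ge c\,\frac{q_t(h)q_{t'}(h)}{h^2q_s(h)}\ge ch^{\beta-2}.\qquad\square$$

Put $\ell_0=h_0^{1/\alpha}$ and $d_0=\lceil1/\ell_0\rceil$. From now on, $T$ contains the points $j/d_0$ for $0\le j\le d_0$. The next result says that a perturbation that is large near one point produces curvature, whatever it does elsewhere.

**Proposition 6.** *Let $\|z\|\le2h\le2h_0$ and $t\in T$. If $v\ge h/8$ on $U_t(h)$, then $v^\top Qv\ge ch^\beta$.*

**Proof.** Write $\mathcal Q=v^\top Qv$. Let $\|v\|_U$ be the norm in $L^2(\pi_U)$, and put
$$\delta(U,U')^2=\sum_{s,s'}\pi_U(s)\pi_{U'}(s')(v_s-v_{s'})^2 .$$
By Minkowski's inequality, $\delta$ satisfies the triangle inequality, and $\|v\|_U\le\|v\|_{U'}+\delta(U,U')$. If $U$ and $U'$ satisfy the hypotheses of Proposition 5(ii) at a height $h'\in[h,h_0]$, then (8) gives
$$\delta(U,U')\le C(h')^{1-\beta/2}\mathcal Q^{1/2}.\tag{10}$$

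We first prove the global bound
$$\sum_s\lambda_sv_s^2\le C\mathcal Q.\tag{11}$$
The sets $W_j=T\cap[j/d_0-\ell_0,\,j/d_0+\ell_0]$ cover $T$. Inequality (10) applies at height $h_0$ to equal or consecutive sets. Hence $\delta(W_i,W_j)^2\le C\mathcal Q$ for all $i,j$. Since $\lambda(T)\le C$,
$$2\lambda(T)\sum_s\lambda_sv_s^2-2(\lambda^\top v)^2=\sum_{s,s'}\lambda_s\lambda_{s'}(v_s-v_{s'})^2\le C\mathcal Q.$$
By (G2), the function $\psi=-\Phi^{-1}(G)$ is convex. Up to an additive constant, $\varphi=\Lambda(\psi)$, where $\Lambda(y)=-\log\Phi(-y)$ has positive first and second derivatives. For $\|z\|\le2$, the value $G(z)$ is bounded away from zero and one. Therefore
$$\mathcal Q\ge\frac{\Lambda''(\psi)}{\Lambda'(\psi)^2}(\lambda^\top v)^2\ge c(\lambda^\top v)^2 .$$
Together with $\lambda(T)\ge c$, this proves (11).

Now let $B_0=U_t(h)$ and $B_k=T\cap[t-2^k\ell,\,t+2^k\ell]$ for $k\ge1$. Put $h^{(k)}=2^{k\alpha}h$, and let $m$ be the first index with $h^{(m)}>h_0$. For $k<m$, inequality (10) applies to $B_k$ and $B_{k+1}$ at height $h^{(k)}$. Also $B_m\supset U_t(h_0)$, so $\lambda(B_m)\ge c$, and (11) gives $\|v\|_{B_m}\le C\mathcal Q^{1/2}$. Because $\beta>2$,
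$$\frac h8\le\|v\|_{B_0}\le C\mathcal Q^{1/2}\Big(1+\sum_{k<m}(2^{k\alpha}h)^{1-\beta/2}\Big)\le Ch^{1-\beta/2}\mathcal Q^{1/2}.\qquad\square$$

## 5. Properties of the functional depth near its maximum

For $x\in C(I)$, now let $G(x)=P(X\ge x\text{ on }I)$ and $\varphi(x)=\log(G(0)/G(x))$. These are the limits of their finite-dimensional versions along any increasing sequence of grids with dense union. Define the depth deficit
$$D(x)=\log\frac{S_H(0)}{S_H(x)}=\max\{\varphi(x),\varphi(-x)\}.$$
It is convex, even and locally bounded, hence continuous. Moreover,
$$2D(x)\ge\varphi(x)+\varphi(-x)\ge0.$$

Consider the blocks $[5j\ell,5(j+1)\ell]$ contained in $I$. Let $L_j$ and $R_j$ be the initial and final closed subintervals of length $2\ell$ of block $j$. Define the number of rises of $x$ by
$$\mathcal N_h(x)=\#\Big\{j:\min_{R_j}x-\max_{L_j}x\ge2h\Big\}.$$

**Proposition 7.** *Let $0<h\le h_0$ and $x,y\in C(I)$.*

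*(i) If $\|x\|\le1$ and $0\le a\le1$, then $ca\le\varphi(x+a)-\varphi(x)\le Ca$, and $D(x)\le C\|x\|$.*

*(ii) Suppose that $\|x\|,\|y\|\le2h$, that $y(t)\ge h$, and that $|x|\le h/8$ on $I\cap[t-\ell,t+\ell]$. Then*
$$\varphi\Big(\frac{x+y}2\Big)\le\frac{\varphi(x)+\varphi(y)}2-ch^\beta .$$

*(iii) $D(x)\ge c\min(\|x\|,h_0)^\beta$.*

*(iv) $D(x)\ge ch^\beta\mathcal N_h(x)$.*

**Proof.** The first claim in (i) follows from $c\le\lambda(T)\le C$ by passing to the limit along grids. The second follows because $\varphi$ is increasing.

For (ii), use grids containing $t$. Put $v=y-x$ and $z=x+\theta v$, with $1/2\le\theta\le1$. Then $z_t\ge7h/16$. On $U_t(h)$ we have
$$\theta v_s=z_s-x_s>5h/16-h/8,$$
so $v_s\ge h/8$ there. Proposition 6 gives $v^\top Q(z)v\ge ch^\beta$. The claim follows from $Q\succeq0$ and the identity
$$\varphi(x)+\varphi(y)-2\varphi\Big(\frac{x+y}2\Big)=\int_0^1\min(\theta,1-\theta)\,v^\top Q(x+\theta v)v\,d\theta .$$

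For (iii), suppose first that $0<\|x\|\le h_0$. By symmetry we may assume $\max x=\|x\|$. Part (ii), applied to the pair $0,x$, gives $\varphi(x)\ge2\varphi(x/2)+c\|x\|^\beta$. Adding $\varphi(-x)\ge2\varphi(-x/2)$ gives $2D(x)\ge c\|x\|^\beta$. Larger norms are covered because $D$ is nondecreasing along rays from zero.

For (iv), use grids containing the midpoints of all $L_j$ and $R_j$. Suppose that $v$ and $v'$ are obtained by applying to $x$ two nondecreasing functions that vanish at zero. By (8), $v^\top Q(z)v'\ge0$ for every $z$. Therefore
$$\varphi(v+v')-\varphi(v)-\varphi(v')=\int_0^1\!\!\int_0^1v^\top Q(av+bv')v'\,da\,db\ge0 .$$
The same holds for $-v$ and $-v'$.

Now cut $x$ into the layers
$$x_k(t)=\int_0^{x(t)}\mathbf 1_{[kh,(k+1)h]}(r)\,dr,\qquad k\in\mathbb Z .$$
Finitely many are nonzero, their sum is $x$, and $\|x_k\|\le h$. Adding them one at a time gives
$$2D(x)\ge\sum_k\{\varphi(x_k)+\varphi(-x_k)\}=\sum_k\int_{-1}^1(1-|\theta|)\,x_k^\top Q(\theta x_k)x_k\,d\theta .$$
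If block $j$ is counted in $\mathcal N_h(x)$, then for some $k$ we have $x\le kh$ on $L_j$ and $x\ge(k+1)h$ on $R_j$. The layer $x_k$ then differs by exactly $h$ between these two intervals. By Proposition 5(ii), the pairs in $L_j\times R_j$ contribute at least $ch^\beta$ to the expansion (8) of $x_k^\top Q(\theta x_k)x_k$. Different blocks use different pairs, which proves (iv). □

Let $V(u)=P(D(X)\le u)$ be the probability of the central region with deficit at most $u$.

**Proposition 8.** *For all sufficiently small $u>0$,*
$$\exp(-Cu^{-1/\alpha})\le V(u)\le\exp(-cu^{-1/\alpha}).\tag{12}$$
*For such $u$ and every $\kappa\ge0$,*
$$V(u+\kappa)\le V(u)e^{C\kappa/u^\beta},\qquad V(u-\kappa)\le V(u)e^{-c\kappa/u^\beta}.\tag{13}$$

**Proof.** The lower bound in (12) follows from Proposition 7(i) and (G5).

For the upper bound, let $h\le h_0$, and let $m=\lfloor1/(5\ell)\rfloor$ be the number of blocks. Define
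$$\zeta_j(x)=h^{-1}\Big(\min_{R_j}x-\max_{L_j}x\Big),\qquad F(x)=\sum_j\min\{(\zeta_j(x)-2)_+,1\}.$$
Then $F\le\mathcal N_h$.

By (G6), there is a constant $K$ such that the oscillation of $X$ on the first block is at most $Kh$ with probability at least $1/2$. This event is symmetric. Shift it by $(K+3)h\chi_{4\ell,2\ell}$ and apply (2). This gives $P(\zeta_0(X)\ge3)\ge c$, so $\mathbb EF(X)\ge cm$ by stationarity.

Next we bound the Lipschitz constant of $F$. Given $g\in\mathcal H$, choose $s_j\le s_j'$ in block $j$ so that $|g(s_j')-g(s_j)|$ is the oscillation of $g$ there. Let $\Gamma$ be the covariance matrix of the increments $X(s_j')-X(s_j)$. Its diagonal entries are at most $Ch^2$. Its other entries are nonpositive, because $\gamma$ is convex. For any vector $a$, with $|a|$ taken coordinatewise,
$$a^\top\Gamma a\le2\sum_j\Gamma_{jj}a_j^2-|a|^\top\Gamma|a|\le Ch^2\sum_ja_j^2 .$$
Since $\Gamma$ is the Gram matrix of the increment functionals on $\mathcal H$, it follows that
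$$\sum_j(g(s_j')-g(s_j))^2\le Ch^2|g|_{\mathcal H}^2.$$
Hence
$$|F(x+g)-F(x)|\le h^{-1}\sum_j|g(s_j')-g(s_j)|\le C\sqrt m\,|g|_{\mathcal H}.$$

By (G4), $\mathcal N_h(X)\ge cm$ outside an event of probability at most $e^{-cm}$. Proposition 7(iv) then gives $D(X)\ge ch^\beta m\ge ch$ outside that event. Taking $h$ to be a large constant multiple of $u$ proves (12).

By (G1), $\log V$ is concave on $(0,\infty)$. By (12), its chord slope on $[u/2,u]$ is at most $Cu^{-\beta}$. For a sufficiently large constant $K$, its chord slope on $[u,Ku]$ is at least $cu^{-\beta}$. Concavity now gives (13). The case $\kappa\ge u$ of the second bound is trivial, since $V$ vanishes on $(-\infty,0]$. □

We can now find the size of a curve that is conditioned to be very deep. Informally, a spike of height $h$ changes the deficit by about $h^\beta$. By (13), this changes probabilities by a factor whose logarithm is of order $(h/u)^\beta$. A spike can be placed in polynomially many positions, so the tallest one should satisfy $(h/u)^\beta\asymp\log(1/u)$.

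**Theorem 2.** *Assume* (A), *and let $r(u)=u\,(\log(1/u))^{\mu/(2+\mu)}$. There are constants $0<c<C$ such that, for all sufficiently small $u>0$,*
$$P\Big(c\,r(u)\le\|X-f\|\le C\,r(u)\ \Big|\ S_H(X)\ge e^{-u}S_H(f)\Big)\ge1-2u .$$

**Proof.** Recall that $f=0$ and $1/\beta=\mu/(2+\mu)$. The conditioning event is $\{D\le u\}$.

*Lower bound.* Let $h=\epsilon r(u)$, where $\epsilon>0$ is a small constant. Consider the symmetric set
$$B=\{x:D(x)\le u,\ \|x\|\le h\}.$$
For the points $t_j=1/4+j\ell$ in $[1/4,3/4]$, put $g_j=3h\chi_{t_j,\ell}$. There are at least $1/(2\ell)$ such points. A path in $B+g_j$ is at least $2h$ at $t_j$ and at most $h$ at every other $t_k$. The sets $B+g_j$ are therefore disjoint. By (2), each has probability at least $cP(B)$.

For $x\in B$, Proposition 2 at height $4h$ gives
$$G(x)-G(x+g_j)\le P\Big(X\ge-h\text{ on }I,\ \min_{|s-t_j|\le\ell}X(s)\le4h\Big)\le Ch^\beta .$$
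Since $G(x+g_j)\ge c$, it follows that $\varphi(x+g_j)\le u+Ch^\beta$. Also $\varphi(-x-g_j)\le\varphi(-x)\le u$. Hence $B+g_j\subset\{D\le u+Ch^\beta\}$. By disjointness and (13),
$$P(B)\le C\ell\,V(u+Ch^\beta)\le Ch^{1/\alpha}u^{-C\epsilon^\beta}V(u).$$
Choose $\epsilon$ so that $C\epsilon^\beta\le1/2$. Since $1/\alpha\ge2$, the right side is at most $uV(u)$ for small $u$.

*Upper bound.* Let $u\le h\le h_0$. Let $J\subset I$ be a closed interval of length at most $\ell$, and let $J'$ be its closed $\ell$-neighborhood in $I$. Define
$$\begin{aligned}M&=\{x:D(x)\le u,\ \|x\|\le2h\},\\ A&=M\cap\{|x|\le h/8\text{ on }J'\},\\ B&=M\cap\{\max_Jx\ge h\}.\end{aligned}$$

By (G6), $J'$ can be split into a bounded number of intervals, on each of which the oscillation of $X$ is at most $h/16$ with probability at least $1/2$. At the left endpoint of each, $|X|\le h/16$ with probability at least $ch$. Repeated use of (G3) gives $P(|X|\le h/8\text{ on }J')\ge h^C$. Since $M$ is symmetric and convex, (G3) also gives
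$$P(A)\ge h^CP(M)\ge h^CP(B).\tag{14}$$

Take $x\in A$ and $y\in B$, and put $z=(x+y)/2$. Proposition 7(ii) gives $\varphi(z)\le u-ch^\beta$, and convexity gives $\varphi(-z)\le u$. Add to $z$ the constant $a=c'h^\beta$, where $c'>0$ is small and fixed. By Proposition 7(i),
$$\varphi(z+a)\le u-ch^\beta+Ca,\qquad\varphi(-z-a)\le u-ca .$$
Thus $(A+B)/2$ lies in a translate of the symmetric convex set $\{D\le u-ch^\beta\}$. By (G1) and (13),
$$P(A)P(B)\le V(u-ch^\beta)^2\le V(u)^2e^{-c(h/u)^\beta}.$$
Combine this with (14), sum over at most $2/\ell$ intervals $J$ covering $I$, and use symmetry for negative values. Since $h\ge u$, we obtain
$$P\big(D(X)\le u,\ h\le\|X\|\le2h\big)\le u^{-C}e^{-c(h/u)^\beta}V(u).$$

For small $u$, Proposition 7(iii) shows that $D(X)\le u$ implies $\|X\|<h_0$. Summing over the heights $h=2^kKr(u)$ that do not exceed $h_0$ gives
$$P\big(D(X)\le u,\ \|X\|\ge Kr(u)\big)\le u^{-C}V(u)\sum_{k\ge0}u^{c(2^kK)^\beta}.$$
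This is at most $uV(u)$ if the constant $K$ is large enough. □

## 6. Convergence of the sample median

**Proof of Theorem 1.** The function $V$ is continuous on $(0,\infty)$, being positive and log-concave there. For large $n$ we can therefore choose $u_n$ with
$$V(u_n)=\frac{\log\log n}{n}.$$
By (12), $u_n$ is of order $\varepsilon_n$. With probability at least $1-1/\log n$, some observation satisfies $D(X_i)\le u_n$.

Apply Hoeffding's inequality conditionally on $X_i$, and take a union bound over $i$. With probability tending to one,
$$\max_i|S_{n,H}(X_i)-S_H(X_i)|\le n^{-2/5}.$$
When both events occur, every sample median satisfies
$$S_H(\hat\tau_n)\ge e^{-u_n}S_H(0)-2n^{-2/5}.$$
For large $n$, this gives $D(\hat\tau_n)\le u_n'$, where $u_n'=u_n+n^{-1/3}$. By (13), $V(u_n')\le2V(u_n)$ for large $n$.

Consider the event that some observation has $D(X_i)\le u_n'$ and norm outside $[c\,r(u_n'),C\,r(u_n')]$. By Theorem 2, its probability is at most
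$$2u_n'\,nV(u_n')\le C\varepsilon_n\log\log n\longrightarrow0 .$$
Since $r(u_n')$ is of order $r_n=\varepsilon_n(\log\log n)^{1/\beta}$, this proves (i).

For small $h$, (G5), Proposition 7(i) and (12) give
$$\exp(-Ch^{-1/\alpha})\le P(\|X\|\le h)\le V(Ch)\le\exp(-ch^{-1/\alpha}).\tag{15}$$
It follows that $c\varepsilon_n\le\min_i\|X_i\|\le C\varepsilon_n$ with probability tending to one. The sample mean $\bar X_n$ has the law of $n^{-1/2}X$, and
$$\|\tilde\tau_n\|\le\min_i\|X_i\|+2\|\bar X_n\|.$$
This proves (ii).

By (i), with probability tending to one, $N_n$ lies between the numbers of observations in the balls of radii $cr_n/2$ and $Cr_n$ about zero. Both counts are binomial. By (15), their means lie between $ne^{-C'b_n}$ and $ne^{-c'b_n}$, where
$$b_n=r_n^{-1/\alpha}=\frac{\log n}{(\log\log n)^{2/(2+\mu)}}.$$
These means tend to infinity, so each count is within a factor two of its mean with probability tending to one. This proves (iii). □

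## 7. Conclusions

For Gaussian curves satisfying (A), the uniform error of the half-region sample median has exact order $(\log n)^{-\mu/2}(\log\log n)^{\mu/(2+\mu)}$. The first factor is the price of reporting an observed curve. The second is due to the depth itself, which penalizes a narrow spike of height $h$ by only about $h^{1+2/\mu}$. Better estimation of the depth would not remove it, since the proof applies equally to the observation that maximizes the population depth.

The result concerns the supremum norm and does not identify the constants. It also does not cover the smoother kernels with $1<\mu\le2$. The restriction to (A) is used both in the increment bound (5) and in the total positivity on which Section 4 rests.
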